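# CONVERGENCE THEOREMS FOR DECENTRALIZED PROJECTION ALGORITHMS

Claude

*Autonomous unpublished manuscript*

When learning is modeled by a recursive stochastic algorithm, something must keep the estimates from wandering away before they find the equilibrium. Ljung's (1977) device is projection: an estimate that leaves a bounded set is replaced by a target point inside it. Moreno and Walker (1995) prove that a linear algorithm of this kind converges almost surely to a stable stationary point. They assume independent, centered disturbances with bounded fourth moments, and a Lyapunov-type "Condition L" that ties the bounded set and the targets to the dynamics.

Their projection is centralized, in that the whole vector of estimates is replaced at once. In economic applications, such as Marcet and Sargent (1989), each participant watches and replaces only his own estimate. Moreno and Walker leave the convergence of such algorithms open. They also object (1994) that Condition L itself presumes coordination among the participants. We address both problems.

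We first show that their theorem becomes false when projection is decentralized. In a stable linear example satisfying Condition L, no choice of targets produces convergence. The algorithm therefore has to be changed.

We then show that a small change suffices. Occasionally, with an arbitrarily small probability, a participant who has been projected waits at random targets before he resumes updating. No messages are exchanged. With this change, every stable linear system converges almost surely, for any number of participants and any compact sets that are the closures of their interiors and contain the equilibrium in their interiors. Condition L is not needed, and disturbances that do not anticipate the participants' draws need only obey the law of large numbers.

For nonlinear Lipschitz systems with a locally stable equilibrium and disturbances that average out, we identify the exact obstacle, which we call a *trap*. Our algorithm converges when there is no trap. When there is one, no rule that intervenes only after an estimate has left its set can guarantee convergence. If the participants also intervene when their estimates fail to settle down, then only traps consisting of a single point matter, provided the Jacobian at the equilibrium is stable and the disturbances average out at a mild rate. This last result covers Ljung's algorithm with endogenous state dynamics, under the regularity conditions of section 2.

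The existing theory does not give these conclusions. Results without projection (Kushner and Clark, 1978; Benaïm, 1999; Evans and Honkapohja, 1998) are local, or need recurrence or global stability hypotheses. Nearest-point projection on a box is decentralized, but its convergence theory (Kushner and Yin, 2003; Borowski and Miasojedow, 2025) needs stability of the *projected* differential equation, and it fails in our example. The distributed truncations of Lei and Chen (2014) require the agents to exchange truncation counts. Goebel and Teel (2026) show that bounded stochastic approximations with jumps have chain transitive limit sets, but such sets need not be the equilibrium.

Several of our ideas are borrowed. Lemmas 1 and 2 are versions of standard arguments of the differential equation method. The idea that one participant's experiments can draw the others into experimenting comes from Young's (2009) trial-and-error learning in finite games, and the absence of one-point traps is a relative of his interdependence condition. Slowly tightening tolerances appear in Germano and Lugosi (2007).

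## 1. The Algorithms and the Counterexample

There are $N$ participants. Participant $i$ holds an estimate $x_i\in\mathbb R^{n_i}$, and $x=(x_1,\dots,x_N)\in\mathbb R^n$. He has a compact set $D_i$, which is the closure of its interior, and $D=\prod_i D_i$. For a set $T$ of participants, $x_T$, $D_T$ and $f_T$ denote the corresponding components, and $S$ denotes the complement of $T$.

The associated differential equation (ADE) is $\dot x=f(x)$. We assume throughout that $f:D\to\mathbb R^n$ is Lipschitz and that $f(x^*)=0$ at an interior point $x^*$ of $D$. A matrix is *stable* if its eigenvalues have negative real parts.

Starting from $x(0)\in D$, participant $i$ observes his own component of a signal $y(t)$ and forms a tentative estimate:

$$y(t)=f(x(t-1))+\xi(t),\qquad \tilde x_i(t)=x_i(t-1)+\gamma(t)y_i(t).\tag{1}$$

The gains are deterministic, with $0<\gamma(t)\le1$, $\gamma(t)\to0$ and $\sum\gamma(t)=\infty$. The **Decentralized Projection Algorithm** is

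$$x_i(t)=\begin{cases}\tilde x_i(t)&\text{if }\tilde x_i(t)\in D_i,\\ p_i(t)\in D_i&\text{otherwise.}\end{cases}\tag{2}$$

Moreno and Walker treat the case in which $N=1$, $\gamma(t)=1/t$, $f$ is linear, and the targets lie in a closed set $C\subset D^\circ$ satisfying the following condition.

**Condition L:** There are a $C^2$ function $U\ge0$ and numbers $c_1<c_2$ such that $U'f<0$ on $D^\circ\setminus C$, $U\le c_1$ on $C$, and $U\ge c_2$ outside $D$.

**Nonconvergence Theorem:** Let $N=3$, $\gamma(t)=1/t$, $x(0)=(1,0,1)$ and $f(x)=Ax$, where

$$A=\begin{pmatrix}-1&0&1\\0&-1&1\\ \frac16&-\frac16&-\frac1{12}\end{pmatrix},\qquad D=[-2,2]\times[-\tfrac14,\tfrac14]\times[-5,5].$$

Then $A$ is stable, and Condition L holds for every small cube $C$ centered at $x^*=0$. Nevertheless, if $|\xi_i(t)|\le1/36$ for all $i$ and $t$, then (2) gives $x_3(t)\ge1$ for all $t$, however the targets $p_i(t)\in D_i$ are chosen.

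We now modify the algorithm. Let $\tau(t)=\gamma(1)+\dots+\gamma(t)$ and $t_k=\max\{t\ge0:\tau(t)\le k\}$. *Epoch* $k$ consists of the periods $t_k<t\le t_{k+1}$. Fix any numbers $\theta_i\in(0,1)$. At the start of each epoch, each participant privately makes the following independent draws.

- With probability $\theta_i$ he declares the epoch a *trial* epoch for himself. Otherwise it is *ordinary*.
- He draws an integer $m\ge1$ with probability $2^{-m}$, and then $m$ independent uniform points $v_1,\dots,v_m$ of $D_i$. His *plan* is the step function $\pi_i$ on $(0,1]$ that equals $v_j$ on $((j-1)/m,j/m]$.

His admissible set in epoch $k$ takes one of two forms:

$$\text{fixed sets: }D_i(k)=D_i;\qquad\text{moving sets: }D_i(k)=\{z\in D_i:|z-x_i(t_k)|\le r_k\}.$$

Here $r_k\downarrow0$ is any positive sequence for which $r_k\log(k+2)$ is nondecreasing. We put $\rho_k=1$ for fixed sets and $\rho_k=r_k$ for moving sets. In both cases $\rho_{2k}/\rho_k\to1$ and $1/\rho_k=O(\log k)$.

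The **Trial Algorithm** is (1) together with the following rule for the periods of epoch $k$:

$$x_i(t)=\begin{cases}\tilde x_i(t)&\text{if }\tilde x_i(t)\in D_i(k)\text{ and }i\text{ is not waiting},\\ p_i(t)&\text{otherwise.}\end{cases}\tag{3}$$

In the second case we say that $i$ is *projected* at $t$. He is *waiting* at $t$ if he was projected at some $s<t$, and every epoch from the one containing $s$ through the one containing $t$ is a trial epoch for him. In a trial epoch, $p_i(t)=\pi_i(\tau(t)-k)$. In an ordinary epoch, $p_i(t)$ is an arbitrary point of $D_i(k)$, which may depend on the past.

With fixed sets and all $\theta_i=0$, rule (3) would be exactly (2). A participant needs only the date, his own signals and his own draws. He does not know $f$ or $x^*$, or whether anyone else has been projected.

## 2. The Convergence Theorems

Let $\mathscr F_k$ be the σ-field generated by everything that has occurred through period $t_k$. We measure the disturbance in epoch $k$ by

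$$\varepsilon_k=\max_{t_k<t\le t_{k+1}}\Big(\gamma(t)+\Big|\sum_{s=t_k+1}^t\gamma(s)\xi(s)\Big|\Big),$$

and we make two assumptions:

(N1) The draws for epoch $k$ are independent of $\mathscr F_k$.

(N2) $\varepsilon_k/\rho_k\to0$ almost surely.

For fixed sets, N2 is the usual Kushner–Clark condition. The disturbances may depend on past estimates, and on past and current draws.

**Definition:** Let $T$ be a nonempty set of participants. A *trap* for $T$ is a nonempty compact set $K\subseteq D_T$, not containing $x_T^*$, such that for every $v\in D_S$ every solution of $\dot z=f_T(z,v)$ that starts in $K$ remains in $K$.

Thus a trap holds the members of $T$ away from equilibrium whatever the others do. A *one-point trap* is a point $z\ne x_T^*$ with $f_T(z,v)=0$ for all $v\in D_S$. When $T$ contains everyone, a one-point trap is just a second stationary point in $D$.

**Convergence Theorem (General Version):** Assume N1 and N2, and suppose that either

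(a) the sets are fixed, $x^*$ is locally asymptotically stable for the ADE, and there is no trap; or

(b) the sets are moving, $f$ has a stable Jacobian at $x^*$, and there is no one-point trap.

Then for every $x(0)\in D$, with probability one, the Trial Algorithm projects only finitely often and $x(t)\to x^*$.

The conditions on traps cannot be weakened, even by passing to other algorithms of the same kind.

**Converse Theorem:** Consider any rule that keeps $x(t)$ in $D$.

(a) Suppose that each participant accepts his tentative estimates until the first time one of them leaves $D_i$. If there is a trap, then there are an $x(0)\in D$ and a disturbance depending only on the past, with $\varepsilon_k\to0$, for which $x(t)$ stays bounded away from $x^*$.

(b) Suppose that each participant keeps his initial estimate as long as all his signals have been zero. If there is a one-point trap, then the same is true with $\xi\equiv0$.

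In the setting of Moreno and Walker, the condition on traps holds automatically.

**Convergence Theorem (Linear Version):** Let $f(x)=A(x-x^*)$ with $A$ stable, let $\gamma(t)=1/t$, let the sets be fixed, and assume N1. Then the Trial Algorithm almost surely projects finitely often and converges to $x^*$ if and only if

$$\frac1t\sum_{s=1}^t\xi(s)\to0\quad\text{almost surely.}\tag{4}$$

If the $\xi(t)$ are independent, with mean zero and bounded variances, then the probability of a projection after period $t$ is $O(t^{-\nu})$ for some $\nu>0$.

Condition (4) holds, for example, for every stationary ergodic disturbance with mean zero. Its role for algorithms without projection is known (Wang, Chong, and Kulkarni, 1996).

Our last theorem concerns Ljung's form of the algorithm, in which the signal is generated by a state that responds to the estimates:

$$q(t)=\mathscr A(x(t-1))q(t-1)+\mathscr B(x(t-1))e(t),\qquad y(t)=Q(x(t-1),q(t)).\tag{5}$$

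We assume the following.

(Q1) $\mathscr A$ and $\mathscr B$ are Lipschitz on $D$, and $\mathscr A(x)$ has spectral radius less than one for every $x\in D$.

(Q2) For some $c$ and $d$, $|Q(x,q)-Q(x',q')|\le c(1+|q|+|q'|)^d(|x-x'|+|q-q'|)$.

(Q3) The $e(t)$, $t\in\mathbb Z$, are i.i.d., have moments of all orders, and are independent of the draws.

Here $f(x)=EQ(x,\bar q(t,x))$, where $\bar q(t,x)=\sum_{j\ge0}\mathscr A(x)^j\mathscr B(x)e(t-j)$. This function is Lipschitz on $D$.

**Convergence Theorem (Ljung's Form):** Assume Q1–Q3, let $\gamma(t)=1/t$, and let the sets be moving. Suppose that in ordinary epochs a projected participant keeps his previous estimate or moves to a point of $D_i(k)$ nearest to $\tilde x_i(t)$. If $f$ has a stable Jacobian at $x^*$ and there is no one-point trap, then for all $x(0)\in D$ and all $q(0)$, with probability one, the Trial Algorithm projects only finitely often and $x(t)\to x^*$.

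The state $q(t)$ is never reset, and no boundedness condition is imposed on it.

**Remark 1:** If $f$ is real analytic on $\mathbb R^n$ and $x^*$ attracts every solution of the ADE, then there is no one-point trap, whatever $D$ may be. Indeed, if $f_T(z,\cdot)$ vanishes on $D_S$, then it vanishes everywhere. The set $\{x:x_T=z\}$ is then invariant, and so $z=x_T^*$.

**Remark 2:** Some restriction of this kind is needed for every decentralized rule, not just for those in the Converse Theorem. Let $D=[-2,2]\times[-1,1]$, $\xi\equiv0$ and $f^\pm(x)=(x_1-x_1^3,\ 2(x_1\mp1)-x_2)$. The only zero of $f^\pm$ in $D$ is $(\pm1,0)$, and the Jacobian there is stable. But participant 1 cannot tell the two systems apart, so no rule based on his own signals and draws can succeed in both.

## 3. Proofs of the Deterministic Results

From now on we take $x^*=0$. We extend $f$ to a bounded Lipschitz function on $\mathbb R^n$, and we let $\Lambda$ bound both $|f|$ and its Lipschitz constant. Write $\bar\varepsilon_k=\sup_{j\ge k}\varepsilon_j$.

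A *control* of length $\ell\in\mathbb N$ is a left-continuous step function $u:(0,\ell]\to D_S$ with finitely many jumps, all at rational points. We denote by $\varphi(s;z,u)$ the solution of $\dot\varphi=f_T(\varphi,u(s))$ with $\varphi(0)=z$. When $T$ contains everyone, this is the solution of the ADE, and we write $\varphi(s;z)$.

When examining epochs $k,\dots,k+\ell-1$, we put $s_{t_k}=0$, and $s_t=\tau(t)-k$ for $t>t_k$. Every $s\in[0,\ell]$ is within $\bar\varepsilon_k$ of some $s_t$ with $t_k<t\le t_{k+\ell}$, and $s_{t_{k+\ell}}\in(\ell-1,\ell]$.

The argument has three steps. Lemma 1 compares the algorithm with $\varphi$. Lemma 2 shows that projections cease once the estimates are near $x^*$ and nobody is waiting. Lemma 3 shows that the waiting participants can either bring the whole system near $x^*$ or cause someone else to join them.

**Lemma 1:** For each $T$ and each control $u$ of length $\ell$ there is a constant $c$ with the following property. Let $t_k<t\le t_{k+\ell}$. Suppose that at every $t'$ with $t_k<t'<t$, no member of $T$ is projected and $|x_S(t')-u(s_{t'})|\le\eta$. Then for every $z$,

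$$|\tilde x_T(t)-\varphi(s_t;z,u)|\le c\,(|x_T(t_k)-z|+\eta+\bar\varepsilon_k).$$

*Proof.* Write $\varphi(s)=\varphi(s;z,u)$ and $d(t')=|x_T(t')-\varphi(s_{t'})|$. Call a period $t'\le t$ exceptional if $t'=t_k+1$ or if $[s_{t'-1},s_{t'}]$ contains a jump of $u$. The number of exceptional periods is bounded in terms of $u$.

Consider the quantity

$$\big|\gamma(t')f_T(x(t'-1))-[\varphi(s_{t'})-\varphi(s_{t'-1})]\big|.$$

In an exceptional period it is at most $2\Lambda\bar\varepsilon_k$. In any other period, the interval $[s_{t'-1},s_{t'}]$ has length $\gamma(t')$ and $u$ is constant on it, so the quantity is at most $\Lambda\gamma(t')(d(t'-1)+\eta+\Lambda\bar\varepsilon_k)$.

The accumulated disturbance is at most $\ell\bar\varepsilon_k$, and the gains sum to at most $\ell+1$. Summing (1) and applying the discrete Gronwall inequality gives the result. ■

**Lemma 2:** Under (a) or (b) of the General Version there are $\delta,\varepsilon>0$ such that the following holds for all large $k$. If epoch $k$ is ordinary for everyone, $|x(t_k)|\le\delta\rho_k$, and $\varepsilon_j\le\varepsilon\rho_j$ for all $j\ge k$, then nobody is projected after $t_k$. If also $\varepsilon_j\to0$, then $x(t)\to0$.

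*Proof.* We choose $R\ge\delta>0$ and $\ell$ so that, for large $k$, $|z|\le\delta\rho_k$ implies

$$|\varphi(s;z)|\le R\rho_k\quad(s\ge0),\qquad|\varphi(s;z)|\le\tfrac12\delta\rho_k\quad(s\ge\ell-1),$$

and so that $\varphi(s;z)\to0$ uniformly in such $z$. In case (a), we take $R$ so that the closed ball of radius $2R$ about $0$ lies in $D$, and use asymptotic stability. In case (b), we have $|\varphi(s;z)|\le Me^{-\lambda s}|z|$ near $0$ for some $M\ge1$ and $\lambda>0$, and we take $R=1/8$ and $\delta=R/M$.

Let $c$ be the constant of Lemma 1 when $T$ contains everyone, and choose $\varepsilon\le\delta/(4c)$. Since $\rho_j$ is nonincreasing, $\bar\varepsilon_j\le\varepsilon\rho_j$ for all $j\ge k$.

Suppose that a first projection after $t_k$ occurs at $t\le t_{k+\ell}$. Nobody is waiting at $t$, because epoch $k$ is ordinary. By Lemma 1, $\tilde x(t)$ and all earlier estimates since $t_k$ have norm at most $2R\rho_k$. Hence $\tilde x(t)\in D$. In case (b), $\tilde x(t)$ is also within $4Rr_k=r_k/2\le r_{k+\ell}$ of the estimate at the start of its epoch. So nobody is projected at $t$, which is a contradiction.

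Lemma 1 now gives $|x(t_{k+\ell})|\le\frac34\delta\rho_k\le\delta\rho_{k+\ell}$. Nobody is waiting, so the argument can be repeated indefinitely.

Finally, fix $J$ and apply Lemma 1 to the $(J+1)\ell$ epochs beginning with epoch $k+j\ell$. During the last $\ell$ of them, $x(t)$ is within $c_J\bar\varepsilon_{k+j\ell}$ of a solution that started in the ball of radius $\delta\rho_k$ and has run for time at least $J\ell$. Letting $j\to\infty$ and then $J\to\infty$ shows that $x(t)\to0$. ■

Let $S_k$ be the set of participants for whom epoch $k-1$ was a trial epoch and who were projected at $t_k$. If epoch $k$ is a trial epoch for everyone, then the members of $S_k$ follow their plans throughout it. In that case $S_{k+1}$ consists of $S_k$ and all others who are projected during the epoch.

A *requirement* for an epoch is a measurable set of possible values of that epoch's draws.

**Lemma 3:** Assume (a) or (b), and let $\delta>0$. There are $\varepsilon>0$ and $c_0\ge1$ such that, for all large $k$, one can choose, as a measurable function of $(S_k,x(t_k))$,

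- an integer $\ell$ with $1\le\ell\le c_0(1+\log(1/\rho_k))$, and
- for each of the epochs $k,\dots,k+\ell-1$, a requirement of probability at least $\rho_k^n/c_0$,

with the following property. If the requirements are met and $\bar\varepsilon_k\le\varepsilon\rho_k$, then either $S_{k+\ell}\supsetneq S_k$, or else $S_{k+\ell}=S_k$ and $|x(t_{k+\ell})|\le\delta\rho_{k+\ell}$.

*Proof.* There are finitely many possible sets $S=S_k$, so we may fix one. Let $T$ be its complement.

Every requirement will say that the epoch is a trial epoch for everyone, and that the plans of the members of $S$ are jointly within some distance $\eta$ of the corresponding piece of a control $u$. For fixed $u$ and $\eta$ this has positive probability, because the jumps of $u$ are rational and the uniform distribution on $D_i$ has full support. For $u\equiv0$ and small $\eta$, the probability is at least a constant times $\eta^n$, because $0$ is interior to $D$.

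It suffices to show that either some member of $T$ is projected, or $|x(t_{k+\ell})|\le\delta\rho_{k+\ell}$. If $T$ is empty, take $\ell=1$, $u\equiv0$ and $\eta=\delta\rho_k/2$. Assume from now on that $T$ is nonempty.

*Case (a).* We claim that for each $z\in D_T$ there is a control $u$, of some length $\ell$, such that either

(i) $\varphi(s;z,u)\notin D_T$ for some $s\le\ell$; or

(ii) $u=0$ on $(\ell-1,\ell]$, and $|\varphi(s;z,u)|\le\delta/3$ on $[\ell-1,\ell]$.

Suppose that no control satisfies (i). Let $K\subseteq D_T$ be the closure of the set of all points $\varphi(s;z,u)$, as $u$ and $s$ vary. The points reached at rational times are dense in $K$, and at a rational time any control can be continued by any constant $v\in D_S$. By continuous dependence on initial conditions, $K$ is forward invariant under $\dot z=f_T(z,v)$ for every $v$. Since $K$ is not a trap, it contains $0$.

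Some control therefore brings $z$ within $\delta e^{-2\Lambda}/3$ of $0$ at a rational time $s_0$. Continue this control by $0$ up to $\ell=\lceil s_0\rceil+1$. Since $f(0)=0$, Gronwall's inequality gives (ii). This proves the claim.

By Lemma 1, there is a $\kappa(z)\in(0,\delta/2)$ such that the following holds whenever $|x_T(t_k)-z|$, $\eta$ and $\bar\varepsilon_k$ are all at most $\kappa(z)$. Under (i), a member of $T$ is projected. Under (ii), either a member of $T$ is projected, or $|x_T(t_{k+\ell})|\le\delta/2$ and $|x_S(t_{k+\ell})|\le\delta/2$.

Cover $D_T$ by finitely many of the open balls with center $z$ and radius $\kappa(z)$. Let $\eta=\varepsilon$ be the least of their radii, and use the control belonging to the first ball that contains $x_T(t_k)$. Only finitely many requirements arise, so their probabilities are bounded below.

*Case (b).* Let $A$ be the Jacobian of $f$ at $0$. If $f_T(0,\cdot)$ is not identically zero on $D_S$, put $Z=D_T$. If it is identically zero, then $A_{TS}=0$, and so $A_{TT}$ is stable. There are then $a>0$ and $\ell_0\in\mathbb N$ such that

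$$|\varphi(s;z,0)|\le|z|/2\quad\text{whenever }|z|\le a\text{ and }s\ge\ell_0-1,\tag{6}$$

and we put $Z=\{z\in D_T:|z|\ge a\}$.

Suppose first that $x_T(t_k)\in Z$. Because there is no one-point trap, each $z\in Z$ has some $v\in D_S$ with $f_T(z,v)\ne0$. By compactness, finitely many points $v$ suffice for all of $Z$. Let $u$ be a control of length $1$ that takes each of these values in turn. Then $\varphi(\cdot\,;z,u)$ is not constant for any $z\in Z$. By compactness again, there is a $\kappa>0$ such that

$$\max_{s\le1}|\varphi(s;z,u)-z|\ge\kappa\quad\text{for all }z\in Z.$$

If no member of $T$ is projected in epoch $k$, then $|x_T(t)-x_T(t_k)|\le\sqrt N r_k$ throughout the epoch. Lemma 1 then gives $\kappa\le\sqrt Nr_k+c(\eta+\bar\varepsilon_k)+\Lambda\bar\varepsilon_k$. With $\eta=\kappa/(2c)$ this is false for large $k$, so a member of $T$ is projected.

Suppose instead that $x_T(t_k)\notin Z$, so that (6) holds and $|x_T(t_k)|<a$. Let $J\ge1$ be the least integer with $2^{-J}a\le\delta r_k/8$. Take $\ell=J\ell_0$, $u\equiv0$ and $\eta=\varepsilon r_k$, and put $w_j=|x_T(t_{k+j\ell_0})|$. If no member of $T$ is projected, then Lemma 1 and (6) give

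$$w_{j+1}\le\tfrac12w_j+2c\varepsilon r_k\qquad(0\le j<J).$$

Here $c$ is the constant for the zero control of length $\ell_0$, and for large $k$ the inequality itself keeps each $w_j$ below $a$. Choose $\varepsilon\le\min\{\delta/4,\delta/(32c)\}$. Then $w_J\le\delta r_k/4$ and $|x_S(t_{k+\ell})|\le\delta r_k/4$. For large $k$ we have $\ell\le k$, and so $|x(t_{k+\ell})|\le\delta r_k/2\le\delta r_{k+\ell}$. ■

The next lemma rests on the eigenvector test of Hautus (1969). The submatrices $A_{TT}$ in it need not be stable.

**Lemma 4:** If $f(x)=Ax$ with $A$ stable, then there is no trap.

*Proof.* Let $K$ be a trap for $T$. If $A_{TT}$ is stable, then the choice $v=0$ carries every point of $K$ toward $0$. Hence $0\in K$, which is impossible.

Otherwise there is a complex row vector $w\ne0$ with $wA_{TT}=\lambda w$ and $\operatorname{Re}\lambda\ge0$. We have $wA_{TS}\ne0$, since otherwise $(w,0)$ would be a left eigenvector of $A$ with eigenvalue $\lambda$. Choose $v$ with $\pm v\in D_S$ and $b=wA_{TS}v\ne0$, and let $z$ maximize $|wz|$ over $K$.

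Applying $v$ and $-v$ for a time $s$ shows that both of the numbers

$$e^{\lambda s}wz\pm b\int_0^se^{\lambda\sigma}\,d\sigma$$

belong to $wK$. For small $s>0$ the integral is nonzero. By the parallelogram law, one of the two numbers then has modulus greater than $|e^{\lambda s}wz|\ge|wz|$. This contradicts the choice of $z$. ■

*Proof of the Nonconvergence Theorem.* In the coordinates $(x_1-x_2,x_3,x_2)$ the matrix $A$ is triangular, with diagonal entries $-1,-\frac1{12},-1$. So $A$ is stable. A quadratic Lyapunov function for $A$ satisfies Condition L once $C$ is small enough.

Put $\alpha=6x_3+x_1-7$ and $\beta=2x_3-x_1-1$, so that $x_3=1+(\alpha+\beta)/8$. Both vanish at $x(0)$. We show by induction that they remain nonnegative. Their values at the tentative estimate are

$$\tilde\alpha=\alpha+\frac1t\Big[\frac{\alpha+\beta}{16}+\Big(\frac12-x_2+\xi_1+6\xi_3\Big)\Big],$$

$$\tilde\beta=\beta+\frac1t\Big[\frac{3\alpha}{16}-\frac{55\beta}{48}+\Big(\frac16-\frac{x_2}3-\xi_1+2\xi_3\Big)\Big].$$

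The expressions in parentheses are nonnegative, because $|x_2|\le1/4$ and $|\xi_i|\le1/36$. Also $55/(48t)<1$ for $t\ge2$, while $\beta=0$ at the first step. Thus $\tilde\alpha\ge0$ and $\tilde\beta\ge0$.

Participant 3 is never projected, because $\tilde x_3$ is a convex combination of $x_3$ and $2x_1-2x_2+12\xi_3$, and both lie in $[-5,5]$. A projection by participant 2 does not affect $\alpha$ or $\beta$.

Participant 1 is projected only if $|\tilde x_1|>2$. If $\tilde x_1>2$, then $\tilde\beta\ge0$ gives $\tilde x_3>3/2$. If $\tilde x_1<-2$, then $\tilde\alpha\ge0$ gives the same inequality. When $x_3>3/2$, both $\alpha$ and $\beta$ are positive for every $x_1\in[-2,2]$. This completes the induction. ■

*Proof of the Converse Theorem.* For (a), start with $x_T(0)$ in the trap $K$. Put $\xi_S=0$, and define $\xi_T(t)$ by requiring that

$$\tilde x_T(t)=\varphi(\gamma(t);x_T(t-1),v),\qquad v=x_S(t-1).$$

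Then $|\xi(t)|\le\Lambda^2\gamma(t)$, and so $\varepsilon_k\to0$. By induction $\tilde x_T(t)\in K\subseteq D_T$ for all $t$. The members of $T$ therefore always accept their tentative estimates, and $x_T(t)$ remains in $K$.

For (b), start with $x_T(0)$ at the one-point trap. By induction, the members of $T$ receive only zero signals and never move. ■

## 4. Proofs of the Stochastic Convergence Theorems

*Proof of the General Version.* Take $\delta$ from Lemma 2, apply Lemma 3 with this $\delta$, and let $\varepsilon$ be the smaller of the two values provided by these lemmas.

For large $k$, we define an *attempt* beginning at epoch $k$ as follows. Impose the requirements of Lemma 3, which make up one *stage*. If the set $S$ is strictly larger at the end of the stage, begin another stage at once. If it is not, require that the next epoch be ordinary for everyone, and stop. The attempt is abandoned as soon as a requirement is missed. Let $E_k$ be the event that all its requirements are met.

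The set $S$ can grow at most $N$ times, so there are at most $N+1$ stages. For large $k$ they all begin before epoch $2k$, and the attempt occupies at most

$$b_k=\big\lceil(N+1)c_0(1+\log(1/\rho_{2k}))\big\rceil+1$$

epochs. Thus $E_k\in\mathscr F_{k+b_k}$. Each requirement is determined before its epoch begins. By N1, after enlarging $c_0$ to account for the final epoch,

$$P(E_k\mid\mathscr F_k)\ge(\rho_{2k}^n/c_0)^{b_k}\ge\exp(-c(\log\log k)^2).\tag{7}$$

Suppose that $E_k$ occurs and that $\varepsilon_j\le\varepsilon\rho_j$ for all $j\ge k$. By Lemma 3, the last stage ends at some $t_{k'}$ with $|x(t_{k'})|\le\delta\rho_{k'}$. Epoch $k'$ is ordinary for everyone. By Lemma 2, nobody is projected after $t_{k'}$, and $x(t)\to0$ provided that $\varepsilon_j\to0$.

Now consider the attempts beginning at the epochs $k=j^2$. For large $j$ we have $E_{j^2}\in\mathscr F_{(j+1)^2}$, and (7) gives $P(E_{j^2}\mid\mathscr F_{j^2})\ge1/j$. Lévy's conditional Borel–Cantelli lemma says that if $G_j\in\mathscr G_{j+1}$ for a filtration $(\mathscr G_j)$, then infinitely many $G_j$ occur almost surely on the event $\sum_jP(G_j\mid\mathscr G_j)=\infty$. So infinitely many attempts succeed, almost surely. By N2, one of them begins late enough for the preceding paragraph to apply. ■

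**Remark 3:** The final bound in (7) survives if $\theta_i$ is replaced in epoch $k$ by $1/\log(k+3)$. The General Version therefore holds even when the frequency of trial epochs tends to zero in this way.

*Proof of the Linear Version.* Let $M(t)$ be the average in (4). For $t\ge2$,

$$\xi(t)/t=M(t)-M(t-1)+M(t-1)/t.$$

The gains in one epoch sum to at most $2$, so (4) implies $\varepsilon_k\to0$. Lemma 4 and the General Version then give the conclusion.

Conversely, after the last projection we have

$$tx(t)-(t-1)x(t-1)=x(t-1)+Ax(t-1)+\xi(t).$$

If $x(t)\to0$, then summing and dividing by $t$ yields (4).

For the last assertion, note that $\rho_k=1$. So $b_k$ is a constant $b$, and the middle expression in (7) is a constant $\sigma>0$. Using the attempts that begin at epochs $k,k+b,k+2b,\dots$, we obtain, for large $k$,

$$P(\text{someone is projected after }t_{2k})\le(1-\sigma)^{\lfloor k/b\rfloor}+P(\bar\varepsilon_k>\varepsilon).$$

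By Kolmogorov's maximal inequality, the last term is $O(\sum_{t>t_k}t^{-2})$. Since $t_k$ is of order $e^k$, the assertion follows. ■

The theorem for Ljung's form follows from part (b) of the General Version and the next lemma, because Q3 gives N1 and $1/r_k=O(\log k)$.

**Lemma 5:** Under the assumptions of the theorem for Ljung's form, $\varepsilon_k=O(e^{-k/8})$ almost surely.

*Proof.* By Q1 and compactness, there are $M$ and $\lambda<1$ such that $\|\mathscr A(z)^j\|\le M\lambda^j$ for all $z\in D$ and all $j$. By Q3 and the Borel–Cantelli lemma, $|e(t)|\le|t|^{o(1)}$ almost surely as $|t|\to\infty$. The bounds below hold almost surely, with constants that may depend on the realization.

*Step 1: The state grows slowly.* Call a period a *break* if it is the first period of an epoch, or the first period of a new piece of someone's plan, or the first period in a trial epoch at which a given participant is projected. A plan has more than $2\log_2k$ pieces with probability $O(k^{-2})$. Hence epoch $k$ contains $O(\log k)$ breaks.

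From one break until the next, each participant either remains at a single target or remains in $D_i(k)$. So $x(t)$ varies there by at most $2\sqrt Nr_k$. Choose $m$ with $M\lambda^m\le1/4$. Since $r_k\to0$, any sufficiently late product of $m$ consecutive matrices $\mathscr A(x(\cdot))$ that involves no break has norm at most $1/2$. Grouping the factors, we find a constant $H$ such that

$$\|\mathscr A(x(t-1))\cdots\mathscr A(x(s))\|\le c\,2^{-(t-s)/m}H^{B(s,t)},$$

where $B(s,t)$ is the number of breaks in $[s,t]$.

If $s\ge t/2$, then $B(s,t)=O(\log\log t)$. If $s<t/2$, then $B(s,t)=O(\log^2t)$, which is $o(t-s)$. In both cases the product has norm at most $t^{o(1)}2^{-(t-s)/(2m)}$, uniformly in $s$.

It follows from (5) and Q2 that $|q(t)|$, $|y(t)|$ and $|\xi(t)|$ are at most $t^{o(1)}$. The series for $\bar q$ gives the same bound for $\sup_z|\bar q(t,z)|$ and for the Lipschitz constant of $\bar q(t,\cdot)$. If $t$ is not a break, our assumption about ordinary epochs gives

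$$|x(t)-x(t-1)|\le2|y(t)|/t\le t^{-1+o(1)}.\tag{8}$$

*Step 2: The estimate can be frozen on blocks.* Put $h=e^k$. The periods of epoch $k$ are of order $h$. Divide the epoch into blocks $(v,v+b]$ of length $b=\lceil h^{1/2}\rceil$, together with a shorter remainder. Call a block *regular* if $(v-b,v+b]$ contains no break. All but $O(\log k)$ of the blocks are regular.

For a regular block, put $z=x(v)$. By (8), $|x(t)-z|\le h^{-1/2+o(1)}$ on $[v-b,v+b]$. The difference $\Delta(t)=q(t)-\bar q(t,z)$ therefore satisfies

$$|\Delta(t)-\mathscr A(z)\Delta(t-1)|\le h^{-1/2+o(1)}\qquad(v-b<t\le v+b).$$

Iterating from $v-b$ gives $|\Delta(t)|\le h^{-1/2+o(1)}$ on the block. Writing $g(t,z)=Q(z,\bar q(t,z))-f(z)$, we conclude that on the block

$$|\xi(t)-g(t,z)|\le h^{-1/2+o(1)}.\tag{9}$$

*Step 3: The frozen terms average out uniformly.* We use a martingale decomposition as in Wu (2005). Let $\mathscr G_s$ be generated by the $e(s')$ with $s'\le s$. Fix a nonrandom $z$ and $p\ge2$. Then $g(t,z)=\sum_{j\ge0}g_j(t)$ in $L^p$, where

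$$g_j(t)=E[g(t,z)\mid\mathscr G_{t-j}]-E[g(t,z)\mid\mathscr G_{t-j-1}].$$

Replacing $e(t-j)$ by an independent copy and using Q2 shows that $\|g_j(t)\|_p\le c_p\lambda^j$, uniformly in $z$.

For fixed $j$, the $g_j(t)$ are martingale differences in $t$. Burkholder's inequality, in the form $\|\sum d_t\|_p\le c_p(\sum\|d_t\|_p^2)^{1/2}$ for martingale differences $d_t$, therefore gives

$$\Big\|\sum_{t=v+1}^{v+b}\frac{g(t,z)}t\Big\|_p\le c_p'\,h^{-3/4}.$$

So this sum exceeds $h^{-5/8}$ in norm with probability $O(h^{-p/8})$.

There are $O(h^{1/2})$ blocks, and $D$ has an $h^{-1}$-net of $O(h^n)$ points. Take $p>8(n+1)$. By the Borel–Cantelli lemma, for all large $k$ the bound $h^{-5/8}$ holds for every block and every point of the net. The Lipschitz bounds of Step 1 extend it to all $z\in D$, with an additional error of at most $h^{-3/2+o(1)}$.

By (9), each regular block now contributes $O(h^{-5/8})$ to $\sum\xi(t)/t$, and together they contribute $O(h^{-1/8})$. The irregular blocks, and the one incomplete block in any partial sum, contribute at most $h^{-1/2+o(1)}$ in all. ■

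## 5. Concluding Remarks

Moreno and Walker expected that decentralized projection would require some change in Condition L. The Nonconvergence Theorem confirms that the condition is insufficient as it stands. Our other results show that it can be dropped if projected participants occasionally wait at random targets. For stable linear systems nothing need take its place. For nonlinear systems it is replaced by the absence of traps, which is also necessary in the sense of the Converse Theorem.

These results concern the Trial Algorithm. We have not characterized the systems for which the unmodified rule (2) converges. The results are also asymptotic. The probability in (7) can be very small when there are many participants, so the last projection may come very late, although from then on the estimates follow the unprojected recursion exactly. Finally, the participants share a calendar, as they already do when they all use the gain $1/t$. Whether they can do without one is a natural next question.
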